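\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
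\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\dl}{\frac{\mathrm d\lambda}{\lambda}}

\title{Tight Statistical-Query Bounds for Monotone Functions\\
and Hardness of Monotone DNF on Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the statistical-query (SQ) complexity of learning monotone Boolean
functions under the uniform distribution, up to a constant factor in the
exponent. At error $\eps$ it equals $(n/\Delta)^{\Theta(\Delta)}$, where
$\Delta=(1-2\eps)\sqrt n/\eps$, whenever $C\log n\le\Delta\le n/C$ for an
absolute constant $C$. This range covers both weak and strong learning. In
particular, the $n^{O(\sqrt n)}$ algorithm of Bshouty and Tamon (1996) is
optimal in the SQ model. The previous lower bound was $2^{\Omega(\sqrt n)}$.

Nearly all of this hardness is already present in monotone disjunctive normal
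forms (DNFs). For $\log^2s\le n\le2^{(\log s)^{1/11}}$, learning $s$-term
monotone DNF to any fixed error below $1/2$ has SQ complexity
$n^{\Omega(\log s/\log\log n)}$, against $n^{O(\log s)}$ for exhaustive search.
Hence $s$-term monotone DNF is not evolvable even on $\log^2s$ variables, and
this number of variables is nearly the smallest possible. The first proof
builds a monotone function whose low-order moments are symmetric on every
slice of the cube. The second places rare gates with a gap in their Fourier
spectrum on the overlapping words of an error-correcting code.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Bshouty and Tamon~\cite{BT96} showed that every monotone Boolean function on
$n$ variables can be learned to error $\eps$ under the uniform distribution in
time $n^{O(\sqrt n/\eps)}$. Their learner is the low-degree algorithm
of~\cite{LMN93}, which here estimates every Fourier coefficient of degree
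$O(\sqrt n/\eps)$. It runs in Kearns's \emph{statistical-query} (SQ)
model~\cite{Kea98}, as does every evolutionary algorithm in the sense of
Valiant~\cite{Val09,Fel08}. Blum, Burch, and Langford~\cite{BBL98} proved a
lower bound of $2^{\Omega(\sqrt n)}$ at constant error, and Blais et
al.~\cite{BCOST15} extended it to $2^{\Omega(\sqrt n/\eps)}$ for
$\eps\ge n^{-1/6}$. Both bounds are information-theoretic, and both leave a
factor of $\log n$ in the exponent.

That factor is the cost of searching for the sets of variables that matter.
For unrestricted targets, parities show that an SQ learner cannot avoid the
search~\cite{BFJ+94}. A monotone target, however, reveals the influence of each
variable through a degree-$1$ Fourier coefficient. Exhaustive search can indeed
be avoided for monotone DNF with few terms~\cite{Ser04}, for monotone decision
trees~\cite{OS07}, and for random monotone DNF~\cite{JLSW08}. After rescaling,
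the missing factor separates polynomial from superpolynomial complexity. For
example, Lee~\cite{Lee10} asked whether monotone DNFs with $s$ terms of length
$\log s$ on $\log^2s$ variables can be learned in time $\poly(s)$. Exhaustive
search takes time $s^{O(\log\log s)}$ there.

Superpolynomial SQ lower bounds for small monotone formulas were proved by
Feldman, Lee, and Servedio~\cite{FLS11} at depth $3$, and recently by
Foroughmand-Araabi and Goliaei~\cite{FG26} at depth $2$. The hard DNFs
of~\cite{FG26} are disjunctions of rare gates on disjoint blocks. They therefore
need as many blocks as the inverse acceptance probability of a gate. The
resulting bound $n^{\omega(1)}$ does not address either question above.
Dachman-Soled et al.~\cite{DFTWW15} proved an SQ lower bound of
$n^{\Omega(\sqrt k/\log k)}$ for monotone $k$-juntas, but in the agnostic model,
where the labels need not be monotone.

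In this work, we prove that the search is unavoidable for noiseless monotone
targets, and that it is almost entirely unavoidable for monotone DNF.

\subsection{Statistical-query bounds}

All inputs are uniform, and $\log$ denotes the base-$2$ logarithm. An SQ learner
for a target $F:\bits^n\to\bits$ submits functions
$\psi:\bits^n\times\bits\to[-1,1]$ and receives values within $\tau\le1$ of
$\E[\psi(X,F(X))]$. It may be adaptive, randomized, and computationally
unbounded. It outputs an arbitrary hypothesis $r:\bits^n\to[0,1]$, whose error
is $\E|r(X)-F(X)|$. A learner that makes at most $Q$ queries of tolerance $\tau$
has \emph{cost} $Q\tau^{-2}$. The \emph{SQ complexity} of a class at error
$\eps$ is the infimum of the cost over learners that achieve error at most
$\eps$ with probability at least $2/3$, for every target in the class and every
legal oracle.

\begin{theorem}[SQ complexity of monotone functions]\label{thm:main}
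There is an absolute constant $C$ with the following property. Let $n\ge2$ and
$0<\eps<1/2$, put $\Delta=(1-2\eps)\sqrt n/\eps$, and suppose that
$C\log n\le\Delta\le n/C$. Then the SQ complexity of $n$-variable monotone
functions at error $\eps$ is
\[
 (n/\Delta)^{\Theta(\Delta)},
\]
with absolute implied constants.
\end{theorem}

Thus the complexity is $n^{\Theta(\sqrt n/\eps)}$ for $n^{-0.49}\le\eps\le1/4$.
At error $1/2-\gamma$ it is $n^{\Theta(\gamma\sqrt n)}$ for
$C(\log n)/\sqrt n\le\gamma\le1/4$. O'Donnell and Wimmer~\cite{OW09} achieve
advantage $\gamma=\Omega((\log n)/\sqrt n)$ in polynomial time. By
Theorem~\ref{thm:main}, increasing their advantage by a large enough constant
factor already has SQ complexity $n^{\Theta(\log n)}$.

\begin{theorem}[Monotone DNF on few variables]\label{thm:dnf}
Fix $0<\eps<1/2$. For all sufficiently large $s$ and all $n$ with
$\log^2s\le n\le2^{(\log s)^{1/11}}$, the SQ complexity of $n$-variable monotone
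DNF with at most $s$ terms at error $\eps$ is at least
\[
 n^{\Omega_\eps(\log s/\log\log n)}.
\]
For $n=\lceil\log^2s\rceil$ this is
$s^{\Omega_\eps(\log\log s/\log\log\log s)}$.
\end{theorem}

Arbitrary $s$-term DNFs, with negations allowed, can be learned to constant
error at cost $n^{O(\log s)}$~\cite{Ver90,LMN93}. In this range, monotonicity
therefore saves at most a factor $O(\log\log n)$ in the exponent. Adding
irrelevant variables also gives the explicit rate $n^{(\log n)^{\Omega(1)}}$ for
$n$-term monotone DNF.

\begin{remark}
The lower bounds concern statistical queries. They do not apply to arbitrary
algorithms that use labeled examples. The formulas in Theorem~\ref{thm:dnf} have
the size and the number of variables in Lee's question, but some of their terms
may be longer than $\log s$. The version with a prescribed term length is not
settled here.
\end{remark}

\subsection{Non-evolvability on few variables}

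\begin{corollary}\label{cor:evolve}
Consider targets on $N$ variables that depend only on the first $k=k(N)$.
\begin{enumerate}
\item If $k=O((\log N/\log\log N)^2)$, then monotone targets have SQ complexity
$\poly(N)$ at every fixed error. If $k=\omega((\log N/\log\log N)^2)$, then they
are not evolvable under the uniform distribution.
\item If $k=\omega((\log N\,\log\log\log N/\log\log N)^2)$, then even monotone
DNFs with at most $N$ terms are not evolvable under the uniform distribution.
\end{enumerate}
\end{corollary}
\begin{proof}
An evolvable class has polynomial SQ complexity~\cite[Theorem~4.1]{Fel08}.
Variables known to be irrelevant do not change SQ complexity, because queries
and hypotheses can be averaged over them. At fixed error,
Theorem~\ref{thm:main} gives complexity $k^{\Theta(\sqrt k)}$, which proves the
first part. For the second, apply Theorem~\ref{thm:dnf} with
$n=\min(k,\lfloor\log^2N\rfloor)$ and $s=\lfloor2^{\sqrt n}\rfloor\le N$.
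\end{proof}

\section{Proof overview}\label{sec:overview}

As in~\cite{FG26}, both lower bounds come from a prior on targets whose
covariance operator is small (Lemma~\ref{lem:cov}).

For Theorem~\ref{thm:main}, we start from a random monotone DNF of width $w$, as
in~\cite{Tal96,BBL98}. On a fixed slice of the cube, its nonconstant part of
degree at most $cw$ has norm $2^{-\Omega(w)}$. This is too large for a lower
bound of $n^{\Omega(w)}$, so we remove it exactly. Dachman-Soled et
al.~\cite{DFTWW15} showed how to remove a small low-degree part using
hypercontractivity, but their correction does not preserve monotonicity. We take
an increasing sequence of random DNFs and, on each slice, change only the inputs
on which two consecutive DNFs disagree. Every such change preserves
monotonicity. These inputs are spread evenly enough to cancel any small
low-degree polynomial. A random permutation of the variables then gives the
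prior (Section~\ref{sec:slices}).

This correction need not leave a small DNF, so Theorem~\ref{thm:dnf} requires
another construction. With few variables, the gates of a disjunction must
overlap. We use a rare gate whose Fourier coefficients vanish between degrees
$d$ and $2t$, where $d\ll t$, and place one copy on each word of a linear code.
The distance of the code lets us replace each copy by a polynomial of degree $d$
when computing low-order moments. The dual distance then makes those moments
independent of where the copies were placed (Section~\ref{sec:code}).

To build the gate, we adapt three devices of~\cite{FG26}: conjunctions
multiplied by random pools of terms, a Gamma integral whose tail is replaced by
moment matching, and binary selectors tuned by a fixed-point theorem. There the
low-order profile of the gate is essentially linear and the matching order $t$
is fixed. We allow a profile of large degree $d$, which the code hides. This
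lets $t$ come within a factor $O(\log\log n)$ of the logarithm of the formula
size (Sections~\ref{sec:profile} and~\ref{sec:calibration}).

\section{Priors with small covariance}\label{sec:cov}

For a random target $F:\bits^n\to\bits$, let $h(x)=\E_FF(x)$ and define
\[
 b=\E_X\min\bigl(h(X),1-h(X)\bigr)=\tfrac12-\E_X\bigl|h(X)-\tfrac12\bigr|,
 \qquad
 \kappa=\sup_{\norm\varphi_2\le1}\Var_F\ip F\varphi .
\]
The number $\kappa$ is the norm of the positive semidefinite operator with
kernel $C(x,y)=\Cov(F(x),F(y))$. The trace of this operator is at most $1$, so
\begin{equation}\label{eq:HS}
 \kappa\le\bigl(\E_{X,Y}C(X,Y)^2\bigr)^{1/2}\le\sqrt\kappa .
\end{equation}
The next lemma is \cite[Lemma~3.1]{FG26} with $b$ in place of the trace.

\begin{lemma}\label{lem:cov}
If $\eps<b$ and $\kappa\le(b-\eps)^2/3$, then every class containing the support
of the prior has SQ complexity at least $1/(12\kappa)$ at error $\eps$.
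\end{lemma}
\begin{proof}
Let the oracle return the prior mean of a query whenever that answer is legal,
and the exact value otherwise. Fix the learner's coins. The run in which every
answer is the prior mean has fixed queries and a fixed output $r$. The true value
of a query $\psi$ is a constant plus $\ip F{\psi(\cdot,1)-\psi(\cdot,0)}$, so its
variance is at most $4\kappa$. By Chebyshev's inequality, the actual run leaves
the fixed one with probability at most $4Q\kappa/\tau^2$. The error of $r$ is
$\E r+\ip F{1-2r}$. It has mean at least $b$ and variance at most $\kappa$, so it
is at most $\eps$ with probability at most $1/3$. Success with probability $2/3$
therefore requires $4Q\kappa/\tau^2\ge1/3$.
\end{proof}

\section{Constructing monotone functions with balanced slices}\label{sec:slices}

We state the construction, deduce Theorem~\ref{thm:main}, and then carry the
construction out. We write $|x|$ for the Hamming weight of $x$.

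\begin{theorem}[Balanced slice theorem]\label{thm:slices}
There are absolute constants $c_0,C_0,C_1>0$ such that, for all integers $n\ge2$
and $w$ with $C_0\log n\le w\le n/C_0$, some prior on $n$-variable monotone
functions satisfies
\[
 \kappa\le(n/w)^{-c_0w},\qquad
 \bigl|h(x)-\tfrac12\bigr|\le
 \frac{C_1w}{n}\Bigl(\bigl||x|-\tfrac n2\bigr|+1\Bigr)
 \quad\text{for all }x.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:slices}]
\emph{Lower bound.}
Averaging the bound on $h$ gives $b\ge1/2-C_1w/\sqrt n$. If $w\le n/(8C_1)$, then
$h(x)\in[1/4,3/4]$ whenever $||x|-n/2|\le n/(8C_1w)$. Hence also
$b\ge c'\min(1,\sqrt n/w)$ for an absolute constant $0<c'\le1/4$.

Take $w=\lfloor c\Delta\rfloor$ for a sufficiently small constant $c$, and then
take $C$ large. If $\eps\ge c'/2$, then $C_1w/\sqrt n\le(1-2\eps)/4$, and the
first estimate gives $b-\eps\ge(1-2\eps)/4$. If $\eps<c'/2$, the second gives
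$b\ge c'\min(1,\eps/c)\ge2\eps$. In both cases the assumed range of $\Delta$
implies $b-\eps\ge1/n$, while $\kappa\le n^{-3}$. Lemma~\ref{lem:cov} gives
complexity $(n/\Delta)^{\Omega(\Delta)}$.

\emph{Upper bound.}
Let $f=2F-1$. The low-degree algorithm of degree $k$ has cost
$O\bigl(\binom n{\le k}^2/\delta\bigr)$ and error at most
$\sum_{|A|>k}\wh f(A)^2+\delta$~\cite{LMN93}. A monotone $f$ satisfies
$\sum_A|A|\wh f(A)^2\le\sqrt n$~\cite{BT96}. For $\eps\le1/4$, it therefore
suffices to take $k=\lceil2\sqrt n/\eps\rceil=O(\Delta)$ and $\delta=\eps/2$.

For $\eps>1/4$, put $\gamma=1-2\eps=\Theta(\Delta/\sqrt n)$. Let $f_\ell$ be the
mean of $f$ on inputs of weight $\ell$, and let $\beta=\E|f_{|X|}|$. Estimate
each $\E[f\one_{|X|=\ell}]$ to within $\gamma/(n+1)$. If the absolute values of
the estimates sum to at least $2\gamma$, their signs give a hypothesis with
correlation at least $\gamma$, and we are done.

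Otherwise $\beta\le3\gamma$. Put $Z=(2|X|-n)/\sqrt n$. Since $f_\ell$ is
nondecreasing, $|f_\ell|=O(\beta)$ on all slices with $|Z|\le5$. The function $f$
changes on a fraction $(f_{\ell+1}-f_\ell)/2$ of the edges between weights $\ell$
and $\ell+1$. It therefore changes on $O(\beta\sqrt n\,2^n)$ edges that meet
$\{|Z|\le4\}$. Let $f'=f\cdot\min(1,\max(0,4-|Z|))$. Then
$\norm{f-f'}_2\le1/3$, and
\[
 \sum_A|A|\wh{f'}(A)^2=2^{-n-1}\sum_{\text{edges }xy}(f'(x)-f'(y))^2
 =O(\beta\sqrt n+1)=O(\Delta).
\]
For some $k=O(\Delta)$, the part of $f'$ above degree $k$ has norm at most
$1/10$. Then $\sum_{|A|>k}\wh f(A)^2<1/5$, and $\delta=1/20$ gives error below
$1/4$.
\end{proof}

The construction uses two standard facts about the slice $\{x:|x|=\ell\}$ with
its uniform measure, where $n/4\le\ell\le3n/4$. Let $\Pi_j$ be the orthogonal
projection onto polynomials of degree at most $j$.

First, there is an absolute constant $K\ge2$ such that
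\begin{equation}\label{eq:hyper}
 \norm{\Pi_jg}_2\le K^j\norm g_{4/3},\qquad
 \norm P_4\le K^j\norm P_2\quad\text{if }\deg P\le j.
\end{equation}
These two inequalities are dual to each other. They follow from the log-Sobolev
inequality of Lee and Yau~\cite{LY98}; see \cite[equations (2) and (3)]{FI19}.

Second, the ranges of $\Pi_j-\Pi_{j-1}$ for $0\le j\le\min(\ell,n-\ell)$ are
pairwise inequivalent irreducible representations of $S_n$, of dimensions
$\binom nj-\binom n{j-1}\ge\binom nj/(n+1)$; see~\cite{Fil16}. By Schur
orthogonality, a uniformly random permutation $\pi$ of the variables satisfies
\begin{equation}\label{eq:schur}
 \Pi_tg=0\quad\Longrightarrow\quad
 \E_\pi\ip{g\circ\pi}{\varphi}^2\le\frac{n+1}{\binom nt}\norm g_2^2\norm\varphi_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:slices}]
Let $t=\lfloor w/(100\log K)\rfloor$ and $\eta=2^{-w/5}$. Then
$K^t\le2^{w/100}$. For large $C_0$, we also have $n+2\le2^t\le2^{w/100}$.

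\paragraph{Nested random DNFs.}
Let $T_1,T_2,\ldots$ be conjunctions of independent uniformly random $w$-subsets
of the variables, and let $F_r=T_1\vee\dots\vee T_r$. Each term accepts a
fraction $\mu_\ell=\binom\ell w/\binom nw$ of slice $\ell$. Put
$\ell_0=\lfloor n/2\rfloor$, and call $\ell$ \emph{central} if
$|\ell-\ell_0|\le n/(10w)$. For central $\ell$ we have
$1\le\mu_{\ell+1}/\mu_\ell\le1+3w/n$, so
\[
 |\ln(\mu_\ell/\mu_{\ell_0})|\le3w|\ell-\ell_0|/n\le0.3,
 \qquad \mu_{\ell_0}\le2^{-w}.
\]
Set $r_\ell=\lfloor(\ln2+(\ell-\ell_0)/n)/\mu_{\ell_0}\rfloor$. For central
$\ell$ and $r\in\{r_\ell,r_{\ell+1}\}$, we have $r\mu_\ell\le1$. The mean of
$F_r(x)$ over the terms is the same at every point of slice $\ell$, namely
\begin{equation}\label{eq:means}
 m_{\ell,r}=1-(1-\mu_\ell)^r=\tfrac12+O\bigl(w(|\ell-\ell_0|+1)/n\bigr).
\end{equation}
The gap $\alpha_\ell=m_{\ell,r_{\ell+1}}-m_{\ell,r_\ell}$ satisfies
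\[
 \alpha_\ell\ge(r_{\ell+1}-r_\ell)\,\mu_\ell\,(1-\mu_\ell)^{r_{\ell+1}}\ge\frac1{10n}.
\]

Deleting one term changes $F_r$ on at most a fraction $\mu_\ell$ of the slice.
Apply the Efron--Stein inequality to each coordinate of $\Pi_{2t}F_r$ in an
orthonormal basis, and sum. By \eqref{eq:hyper},
\[
 \E\norm{\Pi_{2t}(F_r-m_{\ell,r})}_2^2
 \le rK^{4t}\mu_\ell^{3/2}\le2\cdot2^{-0.46w}.
\]
By Markov's inequality and a union bound, we can fix the terms so that
\begin{equation}\label{eq:small}
 \norm{\Pi_{2t}(F_r-m_{\ell,r})}_2\le\eta
\end{equation}
on every central slice $\ell$, for both $r\in\{r_\ell,r_{\ell+1}\}$.

\paragraph{Correcting one slice.}
On a central slice $\ell$, let $a=F_{r_{\ell+1}}-F_{r_\ell}$, which is Boolean.
Let
\[
 g_0=\tfrac12(F_{r_\ell}+F_{r_{\ell+1}}),\qquad
 h_\ell=\tfrac12(m_{\ell,r_\ell}+m_{\ell,r_{\ell+1}}).
\]
Suppose $\deg P\le t$ and $\norm P_2=1$. Since $P^2$ has degree at most $2t$,
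\eqref{eq:hyper} and \eqref{eq:small} give
\[
 \E[aP^2]\ge\alpha_\ell-2\eta K^{2t}\ge\frac1{20n}.
\]
By H\"older's inequality,
\[
 \E[a|P|]\ge\frac{\E[aP^2]^{3/2}}{\E[P^4]^{1/2}}
 \ge(20n)^{-3/2}K^{-2t}\ge2\eta .
\]
The compact convex set $\{\Pi_t(au):\norm u_\infty\le1/2\}$ has support function
$P\mapsto\frac12\E[a|P|]$. It therefore contains every polynomial of degree at
most $t$ and norm at most $\eta$. By \eqref{eq:small}, it contains
$-\Pi_t(g_0-h_\ell)$. For the corresponding $u$, the function $g=g_0+au$
satisfies
\begin{equation}\label{eq:sandwich}
 F_{r_\ell}\le g\le F_{r_{\ell+1}},\qquad \Pi_t(g-h_\ell)=0
 \qquad\text{on slice }\ell.
\end{equation}

\paragraph{The prior.}
Define $g$ in this way on each central slice. Set $g=0$ below the central slices
and $g=1$ above them. Choose independent bits $G(x)$ with means $g(x)$ and a
uniformly random permutation $\pi$, and let $F=G\circ\pi$. If $x\le y$ lie on
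consecutive central slices $\ell$ and $\ell+1$, then \eqref{eq:sandwich} forces
\[
 G(x)\le F_{r_{\ell+1}}(x)\le F_{r_{\ell+1}}(y)\le G(y).
\]
Thus $F$ is always monotone. Its mean on a central slice is $h_\ell$, so the
bound on $h$ follows from \eqref{eq:means}. On the other slices that bound is
trivial once $C_1\ge5$.

Let $\norm\varphi_2\le1$. Given $\pi$, the rounding contributes at most $2^{-n}$
to the variance of $\ip F\varphi$. Apply \eqref{eq:schur} to $g-h_\ell$ on each
central slice, and Jensen's inequality across slices. This gives
\[
 \kappa\le\frac{n+1}{\binom nt}+2^{-n}\le(n+2)(t/n)^t\le(w/n)^t.\qedhere
\]
\end{proof}

\section{The gapped-gate theorem and the lower bound for DNF}\label{sec:code}

For the rest of the paper, $w$ is a sufficiently large integer, $J$ is an
integer with $\log w\le J\le w^{1/10}$, and
\begin{equation}\label{eq:params}
 m=wJ^7,\qquad
 t=\Bigl\lfloor\frac{w}{10^4\log J}\Bigr\rfloor,\qquad
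 d=\Bigl\lfloor\frac w{J^3}\Bigr\rfloor .
\end{equation}
Asymptotic notation refers to $w\to\infty$ and is uniform in $J$. We write
$\chi_A(y)=\prod_{i\in A}(2y_i-1)$. From now on, $\Pi_j$ is the projection onto
Fourier degrees at most $j$ on the whole cube. The following theorem is proved in
Sections~\ref{sec:profile} and~\ref{sec:calibration}.

\begin{theorem}[Gapped-gate theorem]\label{thm:gate}
There is a function $G:\bits^m\to[0,1]$ such that, with $p=\E G$ and
$P=\Pi_{2t}G$:
\begin{enumerate}
\item[(i)] $\lfloor G\rfloor$ is a monotone DNF with at most $2^{5w}$ terms, and
it differs from $G$ on at most $2^w$ points;
\item[(ii)] $2^{-w}\le p\le2^{-w/2}$;
\item[(iii)] $P$ has degree at most $d$;
\item[(iv)] $\sum_Az^{|A|}\wh P(A)^2\le(1+o(1))\,p^2e^{4zw^2/m}$, uniformly for
$0\le z\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dnf} assuming Theorem~\ref{thm:gate}]
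Let $w=\lfloor c_\eps\log s\rfloor$ for a small constant $c_\eps\le1/6$, and let
$J=\lceil\log n\rceil$. These values are admissible, and $w\le c_\eps\sqrt n$.
Let $B$ be the power of two with $n/2<mB\le n$. Then $B\ge n^{1/3}$. Arrange $mB$
of the variables in $m$ columns, each indexed by the field $\mathbb F_B$, and
ignore the rest. For $V\in\mathbb F_B^m$, let $x_V\in\bits^m$ consist of entry
$V_i$ of column $i$, for each $i$. Throughout the proof, $\pi$ applies an
independent uniformly random permutation within each column.

\paragraph{The code.}
Put $a=dJ$, so that $aJ=o(t)$ and $m/a\le2J^9$. Choose independent uniform
vectors $\zeta_1,\ldots,\zeta_m\in\mathbb F_B^{2a}$. Some $a$ of them are
linearly dependent with probability at most $\binom maB^{-a}=o(1)$. Some nonzero
vector is orthogonal to $3a$ of them with probability at most
$\binom m{3a}B^{-a}=o(1)$. Fix vectors for which neither event occurs, and let
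\[
 \cD=\bigl\{(\xi\cdot\zeta_1,\ldots,\xi\cdot\zeta_m):\xi\in\mathbb F_B^{2a}\bigr\}.
\]
Any $a$ coordinates of a random word of $\cD$ are independent and uniform.
Distinct words agree in fewer than $3a$ coordinates. Moreover
$|\cD|=B^{2a}=2^{o(t)}$.

Let $H(x)=\bigvee_{V\in\cD}\lfloor G\rfloor(x_V)$. Let $e_j(x)$ be the $j$-th
elementary symmetric polynomial in the numbers $G(x_V)$, $V\in\cD$, and put
$H'=\sum_{1\le j<J}(-1)^{j-1}e_j$.

\paragraph{The low-degree part is invariant.}
Fix a set $A$ of at most $t$ variables and distinct words
$V^1,\ldots,V^j\in\cD$, where $j\le J$. Let $S_i$ be the set of columns in which
the variable selected by $V^i$ belongs to $A$ or is also selected by another of
these words. Then $|S_i|\le|A|+3aJ\le|A|+t\le2t$. Every other variable of
$x_{V^i}$ occurs in just one factor of $\chi_A\prod_iG(x_{V^i})$. Averaging over
those variables replaces the $i$-th copy of $G$ by $\E[G\mid y_{S_i}]$, which
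equals $\E[P\mid y_{S_i}]$. Therefore
\[
 \E\Bigl[\chi_A\prod_iG(x_{V^i})\Bigr]=\E\Bigl[\chi_A\prod_iP(x_{V^i})\Bigr].
\]
So $\Pi_te_j$ does not change if $G$ is replaced by $P$.

After this replacement, Newton's identities express $e_j$ as a polynomial in the
power sums $\sum_{V\in\cD}P(x_V)^r$ with $r\le J$. By (iii), $P^r$ has degree at
most $a$. Its average over $\cD$ thus equals its average over all of
$\mathbb F_B^m$, and the latter average is invariant under $\pi$. Since $\Pi_t$
commutes with permutations of the variables, $\Pi_tH'$ is invariant under $\pi$.

\paragraph{The remaining parts have small variance.}
Take $A=\varnothing$ above and use $\E[G\mid y_S]\le2^{|S|}p$. This gives
\begin{equation}\label{eq:ej}
 \E e_j\le(|\cD|2^tp)^j\qquad(j\le J).
\end{equation}
Let $H^*=1-\prod_{V\in\cD}(1-G(x_V))$. By (i),
$\norm{H-H^*}_2^2\le\norm{H-H^*}_1\le|\cD|2^{w-m}\le n^{-w}$. Bonferroni's
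inequalities give $|H^*-H'|\le e_J\le|\cD|^J$. Hence, by \eqref{eq:ej} and (ii),
\[
 \norm{H^*-H'}_2^2\le(|\cD|^22^tp)^J\le2^{-wJ/3}\le n^{-w/3}.
\]
It follows that $\norm{H-H'}_2\le2n^{-w/6}$ and $\norm{H'}_2\le2$.

Every set in the Fourier support of $H''=H'-\Pi_tH'$ has more than $t$ variables
and is covered by at most $J$ words of $\cD$. Any $J$ words select at most $J$
variables per column. A fixed set therefore lies in the Fourier support of
$H''\circ\pi$ with probability at most $|\cD|^J(J/B)^t=B^{-t+o(t)}$. For
$\norm\varphi_2\le1$, the Cauchy--Schwarz inequality on that support gives
\[
 \E_\pi\ip{H''\circ\pi}\varphi^2\le\norm{H''}_2^2\,B^{-t+o(t)}.
\]
Writing $H=\Pi_tH'+H''+(H-H')$, we conclude that the prior $H\circ\pi$ has
covariance norm
\begin{equation}\label{eq:kH}
 \kappa_H\le8B^{-t+o(t)}+8n^{-w/3}\le n^{-t/4}.
\end{equation}

\paragraph{The mean is nearly constant.}
Let $h_H(x)=\E_\pi H(\pi x)$. By \eqref{eq:ej},
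$\norm{H-e_1}_1\le n^{-w}+\E e_2=o(|\cD|p)$. Also
\[
 \E_\pi e_1(\pi x)=|\cD|\sum_{A\subseteq[m]}\wh G(A)\prod_{i\in A}\sigma_i(x),
\]
where $\sigma_i$ is the average of the signs $2x_{i,v}-1$ in column $i$. The
$\sigma_i$ are independent, with mean $0$ and variance $1/B$. By (iv) with
$z=1/B$, the sum over $A$ has mean $p$ and variance at most
\[
 (1+o(1))p^2e^{8w^2/n}-p^2+B^{-2t}=p^2\bigl(O(c_\eps^2)+o(1)\bigr).
\]
Here we used (ii) and $t\log n=\omega(w)$. Thus
\begin{equation}\label{eq:hH}
 \E\bigl|h_H-|\cD|p\bigr|\le\bigl(O(c_\eps)+o(1)\bigr)|\cD|p.
\end{equation}

\paragraph{The prior.}
Let $R=\lfloor(\ln2)/(|\cD|p)\rfloor\le2^w$. Let $F$ be the disjunction of $R$
independent copies of $H\circ\pi$. It is a monotone DNF with at most
$R|\cD|2^{5w}\le2^{6w}\le s$ terms. Its mean is $1-(1-h_H)^R$. This expression is
$R$-Lipschitz in $h_H$ and equals $1/2+o(1)$ when $h_H=|\cD|p$. By
\eqref{eq:hH}, $b\ge1/2-O(c_\eps)-o(1)$. We choose $c_\eps$ so that
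$b\ge(\eps+1/2)/2$.

The covariance of $F(x)$ and $F(y)$ is $\alpha^R-\beta^R$, where
\[
 \alpha=\E_\pi\bigl[(1-H(\pi x))(1-H(\pi y))\bigr],\qquad
 \beta=(1-h_H(x))(1-h_H(y)).
\]
Its absolute value is at most $R|\alpha-\beta|$, and $\alpha-\beta$ is the
covariance kernel of $H\circ\pi$. By \eqref{eq:HS} and \eqref{eq:kH},
\[
 \kappa\le R\sqrt{\kappa_H}\le2^wn^{-t/8}\le n^{-t/10}.
\]
Since $t=\Omega_\eps(\log s/\log\log n)$, Lemma~\ref{lem:cov} completes the
proof.
\end{proof}

\section{Constructing mixtures with a low-degree profile}\label{sec:profile}

For $y\in\bits^m$, put $q=|y|/m$. A \emph{random $k$-term} is the conjunction of
$k$ variables drawn uniformly with replacement. It accepts $y$ with probability
$q^k$. A \emph{pool of rate $\lambda$} is the disjunction of a Poisson number,
with mean $\lambda2^k$, of independent random $k$-terms. It accepts $y$ with
probability $1-e^{-\lambda(2q)^k}$. The pool of rate $\infty$ is the constant
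$1$.

\begin{lemma}\label{lem:profile}
For every integer $k\in[w,2w]$, there is a random rate
$\lambda\in(0,2^w]\cup\{\infty\}$ with $\Prb(\lambda=\infty)=1-o(1)$ such that
\[
 \phi_k(y)=q^k\,\E_\lambda\bigl[1-e^{-\lambda(2q)^k}\bigr]
\]
is within $2^{-\omega(w)}$ in $L^2$ of a polynomial of degree at most $d$. Both
estimates are uniform in $k$.
\end{lemma}
\begin{proof}
We write a polynomial exactly as a signed mixture of pools, and then remove the
part with the wrong sign.

\paragraph{A signed mixture.}
For $\lambda>0$ and $0\le i\le k$, let
\[
 \beta_i(\lambda)=\binom ki(1-\lambda^{1/k})^i\lambda^{1-i/k},\qquad
 g=w^2\beta_d-\sum_{i<d}\beta_i .
\]
The function $g$ is a linear combination of the powers $\lambda^{1-j/k}$ with
$0\le j\le d$. The absolute values of its coefficients sum to at most $w^23^k$.
Put $Y=(2q)^k$. For $q>0$,
\[
 \int_0^\infty e^{-\lambda Y}\lambda^{1-j/k}\dl=\Gamma(1-j/k)\,\frac{(2q)^j}{Y}.
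\]
Consequently, if $f(Y)=\int_0^\infty e^{-\lambda Y}g(\lambda)\dl$, then $q^kf(Y)$
is a polynomial in $q$ of degree at most $d$. It is bounded by $2^{O(w)}$ on
$[0,1]$.

Let $L=d/20$. If $|\ln\lambda|\le L$, then $k|1-\lambda^{1/k}|\le2L$, so
$|\beta_i|\le e^L(2L)^i/i!$ and $\sum_{i\ge d}|\beta_i|\le e^{-d}$. Since
$\sum_i\beta_i=1$, we obtain
\begin{equation}\label{eq:gflat}
 |g(\lambda)+1|\le1/4\qquad(e^{-L}\le\lambda\le e^L).
\end{equation}
On $(0,1]$ each $\beta_i$ is nonnegative, and the Beta integral gives
$\int_0^1\beta_i\dl=k/(k-i)$ for $i<k$. Let $\nu$ be the signed measure
$g(\lambda)\dl$ on $(0,e^{-L})$. By these integrals and \eqref{eq:gflat}, its
total variation is at most $3w^2$ and its total mass is $M=(1+o(1))w^2$.

\paragraph{Replacing the lower tail.}
Let $r=J^4$ and $\lambda_1=e^{-L/2}$. We claim that some function $\xi$,
supported on $[\lambda_1,2\lambda_1]$ and bounded by $1/4$, satisfies
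\begin{equation}\label{eq:moments}
 \int\lambda^j\xi(\lambda)\dl=\int\lambda^j\,\mathrm d\nu\qquad(1\le j\le r).
\end{equation}
After substituting $\lambda=\lambda_1x$, these conditions prescribe the moments
of orders $0,\ldots,r-1$ of a function on $[1,2]$. Each prescribed value has
magnitude at most $3w^2e^{-L/2}$. The first $r$ orthonormal Legendre polynomials
on $[1,2]$ have coefficients and supremum norms $2^{O(r)}$. The polynomial of
degree less than $r$ with the prescribed moments is therefore bounded by
$2^{O(r)}w^2e^{-L/2}$. This is $o(1)$, because $r\le w^{0.4}$ and
$L=\Omega(w^{0.7})$. The claim follows.

Suppose now that $|\ln Y|\le L/4$. On the supports of $\nu$ and $\xi$ we have
$\lambda Y\le2e^{-L/4}$. By Taylor's theorem and \eqref{eq:moments},
\[
 \int e^{-\lambda Y}\,\mathrm d\nu
 =M+\int(e^{-\lambda Y}-1)\xi(\lambda)\dl+O\bigl(w^2(2e^{-L/4})^r\bigr).
\]
The error is $2^{-\omega(w)}$, since $rL=\Theta(wJ)$. For $\lambda\ge1$ we have
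$|g(\lambda)|\le w^23^k\lambda$, so the range $\lambda>e^L$ contributes at most
$2^{O(w)}\exp(-e^{3L/4})$ to $f(Y)$. Hence
\begin{equation}\label{eq:positive}
 f(Y)=\Bigl(M+\int_{e^{-L}}^{e^L}g\dl\Bigr)
 +\int_{e^{-L}}^{e^L}(1-e^{-\lambda Y})(-g-\xi)\dl\ \pm\ 2^{-\omega(w)}.
\end{equation}

\paragraph{The positive mixture.}
The constant in \eqref{eq:positive} is $(1+o(1))w^2$, and we assign this mass to
$\lambda=\infty$. The density $-g-\xi$ lies in $[1/2,3/2]$ and has total mass
$O(L)=o(w^2)$. Dividing by the combined mass $Z$ gives the law of $\lambda$. On
$\{|\ln Y|\le L/4\}$, the function $\phi_k$ is within $2^{-\omega(w)}$ of the
polynomial $q^kf(Y)/Z$. Outside this set, $|2q-1|\ge L/(8k)$. By Hoeffding's
inequality, this has probability $\exp(-\Omega(m/J^6))=2^{-\omega(w)}$. Both
functions are bounded by $2^{O(w)}$, so the lemma follows.
\end{proof}

\section{Realizing the profile exactly}\label{sec:calibration}

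A random sample from the mixture has approximately the right low-order Fourier
coefficients. We now make them exact.

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
Put $\Lambda=2^{w/100}$ and $N=\lceil\Lambda^{10}\rceil$. Below, $A$ and $S$
range over the subsets of $[m]$ of size at most $2t$. By \eqref{eq:params}, their
number $D$ satisfies
\begin{equation}\label{eq:D}
 D\le\Bigl(\frac{em}{2t}\Bigr)^{2t}\le J^{16t}\le\Lambda^{1/5}.
\end{equation}
For a function $g$ on $\bits^m$, let $v(g)=2^w\Pi_{2t}g$. We regard $v(g)$ as the
vector of its $D$ Fourier coefficients. Hoeffding's inequality gives
\begin{equation}\label{eq:q}
 \Prb(|2q-1|>1/J)=2^{-\omega(w)},\qquad\text{and hence}\qquad
 \E q^{2w}\le\Lambda2^{-2w}.
\end{equation}

\paragraph{Random elements.}
Choose $k$ uniformly from $\{w,\ldots,w+2t\}$, and choose a rate $\lambda$ as in
Lemma~\ref{lem:profile}. An \emph{element} is the conjunction of a random
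$k$-term, called its \emph{trigger}, with an independent pool of rate $\lambda$.
Its mean $\phi$ is the average of the functions $\phi_k$. Thus
$0\le\phi\le q^w$, and some polynomial $P_0$ of degree at most $d$ satisfies
$\norm{\phi-P_0}_2=2^{-\omega(w)}$.

\paragraph{Tilting the mean.}
Define a self-adjoint operator on polynomials $Q$ of degree at most $2t$ by
$\mathsf MQ=v(q^wQ)$. Such polynomials satisfy $Q^2\le D\norm Q_2^2$ pointwise.
By \eqref{eq:q},
\[
 \ip{\mathsf MQ}Q=\E[(2q)^wQ^2]\ge\tfrac12(1-1/J)^w\norm Q_2^2
 =2^{-o(w)}\norm Q_2^2 .
\]
So $\mathsf M$ is invertible. Write $\mathsf M^{-1}\chi_A=\sum_Sc_{A,S}\,y_S$,
where $y_S=\prod_{i\in S}y_i$. Expanding characters into monomials gives
$|c_{A,S}|\le4^t\sqrt D\,2^{o(w)}\le\Lambda^{1/2}$.

Let $\cE_S$ be the event that $k=w+|S|$, that $\lambda=\infty$, and that the
first $|S|$ variables drawn for the trigger are the members of $S$. These events
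are disjoint. Given $\cE_S$, the mean of the element is $y_Sq^w$. By
\eqref{eq:D},
\[
 \Prb(\cE_S)\ge\frac1{2(2t+1)}\cdot\frac{(2t)!}{m^{2t}}\ge\Lambda^{-1/2}.
\]
To draw an element \emph{of type $(A,\pm)$}, first draw an element. On $\cE_S$,
keep it with probability
\[
 \frac12\Bigl(1\pm\frac{c_{A,S}}{\Lambda\,\Prb(\cE_S)}\Bigr)\in[0,1].
\]
If no $\cE_S$ occurs, keep it with probability $1/2$. An element that is not kept
is replaced by the zero function. The resulting function $g$ has pointwise mean
at most $\phi$, and
\begin{equation}\label{eq:tilt}
 \E\,v(g)=\tfrac12v(\phi)\pm\frac1{2\Lambda}\chi_A .
\end{equation}

We also replace $g$ by zero if its trigger has fewer than $0.99w$ distinct
variables, or if its pool has more than $2^{4w}$ terms. The first event has
probability at most $2^w(w/m)^{w/100}=2^{-\omega(w)}$. The second also has
probability $2^{-\omega(w)}$, since the Poisson mean is at most $2^{3w}$. So
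\eqref{eq:tilt} continues to hold up to an error of $2^{-\omega(w)}$. Every
coordinate of $v(g)$ is now bounded by $2^w\E_yg\le\Lambda$.

\paragraph{Fixing the lists.}
For each of the $2D$ types, draw a list of $2N$ elements, all independently.
There are $4ND\le\Lambda^{11}$ elements in total. With probability $1-o(1)$, both
of the following hold.
\begin{enumerate}
\item[(a)] For every prefix of every list, each coordinate of the sum of the
vectors $v(g)$ is within $w\Lambda\sqrt N$ of its expectation.
\item[(b)] The sum of $\E_y[g(y)g'(y)]$ over all pairs of elements in distinct
positions is at most $\Lambda^{24}2^{-2w}$.
\end{enumerate}
For (a), Hoeffding's inequality bounds each of the $2^{O(w)}$ failure
probabilities by $2e^{-w^2/4}$. For (b), the expected sum is at most
$\Lambda^{22}\E q^{2w}$, so \eqref{eq:q} and Markov's inequality apply. Fix lists
with both properties.

\paragraph{Solving the moment equations.}
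Let $\val(y)\in\{0,\ldots,2^m-1\}$ be the integer with binary expansion $y$. For
$0\le\theta\le1$, define the selector
\[
 U_\theta(y)=\min\bigl(1,\max(0,\val(y)+1-2^m(1-\theta))\bigr).
\]
It moves continuously from $U_0=0$ to $U_1=1$, and it is fractional on at most
one point. The function $\lfloor U_\theta\rfloor$ tests whether $\val(y)$ is at
least a given integer. It is therefore a monotone DNF with at most $m+1$ terms:
one for equality, and one for each possible most significant bit of disagreement.

To \emph{activate a list to length} $z\in[0,2N]$, take its first
$\lfloor z\rfloor$ elements, together with the next element multiplied by
$U_{z-\lfloor z\rfloor}$. For $u\in[-1,1]^D$, activate list $(A,\pm)$ to length
$N(1\pm u_A)$. Let $G_u$ be the pointwise maximum of all activated functions, and
let $\Sigma_u$ be their sum. Both are continuous in $u$.

By (a), each list contributes to $v(\Sigma_u)$ its length times the vector in
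\eqref{eq:tilt}, up to an error of $2w\Lambda\sqrt N$ in each coordinate. This
error includes the partly activated element. Pointwise, $\Sigma_u-G_u$ is
nonnegative and at most the number of pairs of accepting elements. By (b), each
coordinate of $v(\Sigma_u-G_u)$ is therefore at most $1$ in magnitude. The same
is true of $ND\,v(\phi-P_0)$. Summing over the lists gives
\[
 v(G_u)-ND\,v(P_0)=\frac N\Lambda\bigl(u+e(u)\bigr),\qquad
 \norm{e(u)}_\infty\le\frac\Lambda N\bigl(4Dw\Lambda\sqrt N+2\bigr)\le1,
\]
where $e$ is continuous. By Brouwer's theorem, $-e$ has a fixed point $u^*$ in
$[-1,1]^D$. Set $G=G_{u^*}$. Then $\Pi_{2t}G=ND\,P_0$, which proves (iii).

\paragraph{The remaining properties.}
The function $G$ is fractional on at most $2D\le2^w$ points. Its floor is the
disjunction of the floors of the activated functions. This is a monotone DNF with
at most $4ND(m+1)2^{4w}\le2^{5w}$ terms, which proves (i).

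Lemma~\ref{lem:profile} gives $(1-o(1))q^k\le\phi_k\le q^k$. By Jensen's
inequality and \eqref{eq:q}, $2^{-w-2t-1}\le\E\phi\le\Lambda2^{-w}$. Hence
$p=(1+o(1))ND\,\E\phi$, and (ii) follows.

For (iv), let $\norm g_{(z)}^2=\sum_{I\subseteq[m]}z^{|I|}\wh g(I)^2$. This equals
$\E[g(y)g(y')]$ for $z$-correlated inputs. So $\norm\cdot_{(z)}$ is a seminorm
that is at most $\norm\cdot_2$ and is monotone on nonnegative functions. Let $T$
be the set of variables of a random $k$-term. Given its size, $T$ is uniform, so
\[
 0\le\wh{q^k}(I)=\E\bigl[2^{-|T|}\one_{I\subseteq T}\bigr]\le(k/m)^{|I|}\,\E q^k .
\]
For $k\le2w$, this yields
$\norm{q^k}_{(z)}\le(1+zk^2/m^2)^{m/2}\E q^k\le e^{2zw^2/m}\E q^k$. Averaging over
$k$ gives $\norm\phi_{(z)}\le(1+o(1))e^{2zw^2/m}\E\phi$. Finally,
\[
 \norm P_{(z)}\le ND\bigl(\norm\phi_{(z)}+2^{-\omega(w)}\bigr)
 \le(1+o(1))\,p\,e^{2zw^2/m},
\]
which is (iv).
\end{proof}

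\end{document}
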